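# CONDITIONAL LOWER BOUNDS FOR OPTIMAL CACHE PLACEMENT ON TREE-LIKE NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract** The cache placement problem asks where to store copies of $k$ items in an $n$-node network so that the total transmission cost is minimum. Hau et al. solved it in $n^{O(kw)}$ time on networks of treewidth $w$. In this paper, we show that the optimal exponent is exactly $(k-1)(w+1)$ for all fixed $k\ge2$ and $w\ge3$, assuming that Max-3-SAT has no exponentially faster algorithm than exhaustive search. Under the same assumption, the exponent on trees lies between $k-1$ and $k$ for $k\ge5$. Even on a path, the problem is strongly NP-hard and W[2]-hard in $k$, and for $k\ge4$ its exponent is at least $k-2$ under the Strong Exponential Time Hypothesis. All lower bounds hold with unit link lengths, unit caches, and no link capacities.

**Keywords:** Combinatorial optimization, data placement, treewidth, fine-grained complexity

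## 1. Introduction

A backbone network can save much of its traffic by keeping copies of files near their users. Hau, Kakimura, Kawarabayashi, Kobayashi, Matsuoka, and Yokoi [8] studied the best placement of such copies for the Japanese academic network SINET. Observing that backbone networks have small treewidth, they gave dynamic programming algorithms for $k$ items and $n$ nodes. These run in $n^{O(k)}$ time on trees and in $n^{O(kw)}$ time on graphs of treewidth $w$.

The number of items is the main obstacle to using these algorithms. The experiments in [8] have only 10 or 20 items, yet the dynamic program was expected to be slower than an integer programming solver and was not implemented. The hardness theorem in [8] does not explain this obstacle, because it relies on link capacities. Without them, it leaves room for an algorithm on trees that is polynomial in both $n$ and $k$.

We determine how far the running times can be improved. Below, $\varepsilon>0$ is arbitrary, and the two complexity hypotheses are stated in Section 2.

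(i) On paths, the problem is strongly NP-hard and W[2]-hard with parameter $k$. For fixed $k\ge4$, the Strong Exponential Time Hypothesis (SETH) excludes time $O(n^{k-2-\varepsilon})$.

(ii) On trees, the problem can be solved in $O(n^k\log n)$ time for fixed $k\ge2$. For $k\ge5$, the Max-3-SAT hypothesis excludes time $O(n^{k-1-\varepsilon})$.

(iii) For fixed $k\ge2$ and treewidth $w$, the problem can be solved in $O(n^{(k-1)(w+1)}\log n)$ time. For $w\ge3$, the Max-3-SAT hypothesis excludes time $O(n^{(k-1)(w+1)-\varepsilon})$. For $w\ge2$, SETH excludes time $O(n^{(k-1)w-\varepsilon})$.

The lower bounds come from one construction. We confine one copy of an item to a stretch of the network and regard its position as a variable. Clients between two such stretches can produce any concave function of the sum or the difference of two positions. Different items interact by competing for caches. One item is spent on controlling the others, so each node of a separator carries $k-1$ variables, each with almost $n$ possible values.

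The algorithms explain why the lost item cannot be recovered. The cache nearest to a node does not depend on the placement, and it supplies one of the $k$ items. To reach the exact exponent in (iii), we save another factor of $n$ by showing that the second nearest items are described by a Voronoi diagram.

Section 2 defines the model, and Section 3 gives the algorithms. Section 4 develops the construction, which Section 5 applies to paths, trees, and graphs of small treewidth.

### Related work

The closest earlier results are Theorems 3.1 and 3.3 of [8], which adapt Tamir's approach to the $p$-median problem on trees [15]. The problem is a form of the data placement problem of Baev, Rajaraman, and Swamy [2]. For general metrics, that problem is NP-hard, and Etesami [6] recently gave a $(1+2e)$-approximation algorithm. Exact polynomial-time algorithms for any number of items are known for hierarchical (ultrametric) distances [10] and for a constant number of clients [1]. Result (i) shows that the former does not extend to distances on a line unless P = NP.

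The parameterized complexity of caching has been studied in [7, 14] for a different objective, the hit rate in a bipartite network of users and caches. For the transmission cost without link capacities, we know of no earlier hardness result on paths or trees, and of no lower bound involving the product $kw$.

We borrow three ideas. Splitting the variables of a formula into a fixed number of groups follows Pătraşcu and Williams [13]. Imitating opening costs by competing demand is in the spirit of the reduction from facility location in [2]. Working with the links between Voronoi regions goes back to Mehlhorn [12].

## 2. Optimization Model

### 2.1. Cache placement problem

We are given a connected graph $G=(V,E)$ with $n$ nodes and link lengths $c(e)\ge0$, a set $I$ of $k$ items, and demands $d(v,i)\ge0$. Some nodes are core nodes, and a core node $u$ has a cache size $q(u)$. A *placement* assigns a nonempty set $P_i$ of core nodes to each item $i$, so that each $u$ lies in at most $q(u)$ of these sets. We assume that a placement exists. The aim is to minimize
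$$\sum_{i\in I}\sum_{v\in V}d(v,i)\,\mathrm{dist}(v,P_i).$$
This is problem (2.1) of [8].

An instance is *plain* if every link has length one, every node is a core node with cache size one, and all demands are positive integers bounded by a fixed polynomial in $n$. All our lower bounds are for plain instances. Running times count arithmetic operations. When $k$ and $w$ are fixed, hidden constants may depend on them.

### 2.2. Complexity assumptions

For formulas with $N$ variables, call an algorithm *$\delta$-fast* if it runs in time $2^{(1-\delta)N}$ times a polynomial in the formula length.

- **SETH** [9]: there is no $\delta>0$ such that $\ell$-SAT has a $\delta$-fast algorithm for every $\ell$.
- **Max-3-SAT hypothesis** (see [5, 11]): there is no $\delta>0$ such that Max-3-SAT has a $\delta$-fast algorithm.

## 3. Faster Algorithms on Tree-like Networks

Fix $k\ge2$. We replace the cache at each core node $u$ by $\min\{q(u),k\}$ new leaves, called *slots*. Each slot has cache size one, no demand, and a link of length one to $u$. This adds the total demand to the optimal value, leaves $O(n)$ nodes, and preserves any bound $w\ge1$ on the treewidth. Filling an empty slot never increases the cost, so some optimal placement is a surjection $\chi$ from the slots to $I$.

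Number the slots, and break ties in distance by these numbers. Let $\nu(z)$ be the slot nearest to node $z$. Note that $\nu(u)=u$ for a slot $u$. For each slot $u$, fix a shortest-path tree rooted at $u$, and let $\pi_u(z)$ be the parent of $z\ne u$ in it. These data and all distances can be computed in $O(n^2\log n)$ time when the treewidth is bounded.

A *label* of $z$ is a tuple $\lambda(z)=(\lambda_i(z))_{i\in I}$ of distinct slots, one of which is $\nu(z)$. Each node has $O(n^{k-1})$ labels. A labeling of all nodes is *consistent* if
$$\lambda_i(z)=u\ne z\quad\Longrightarrow\quad\lambda_i(\pi_u(z))=u.\tag{3.1}$$
Each such condition concerns the two ends of one link. The cost of a labeling is $\sum_{z,i}d(z,i)\,\mathrm{dist}(z,\lambda_i(z))$.

For a surjection $\chi$, let $\lambda^\chi_i(z)$ be the slot nearest to $z$ that holds $i$. This slot is also nearest for every node on a shortest path from $z$ to it. Thus $\lambda^\chi$ is consistent, and it has the same cost as $\chi$. Conversely, in a consistent labeling, $\lambda_i(z)=u$ implies $\lambda_i(u)=u$. The sets $P_i=\{u\mid\lambda_i(u)=u\}$ are therefore nonempty and disjoint, and they form a placement of no larger cost. Hence it suffices to find a cheapest consistent labeling.

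### 3.1. Dynamic programming on trees

Suppose that $G$ is a tree, and consider a link $zz'$. Condition (3.1) holds on this link exactly when, for each $i$, either $\lambda_i(z)=\lambda_i(z')$, or $\lambda_i(z)$ lies on the side of $z$ and $\lambda_i(z')$ lies on the side of $z'$.

A *message* of a label of $z$ is obtained by blanking out any subset of its entries that lie on the side of $z$, and likewise for $z'$. Each label has at most $2^k$ messages. Two labels are consistent on the link if and only if they have a common message.

Root the tree, and let $F(z,\lambda)$ be the minimum cost in the subtree of $z$ when $z$ has label $\lambda$. For each child $z'$ and each message, store in a search tree the minimum of $F(z',\lambda')$ over the labels $\lambda'$ with that message. The contribution of $z'$ to $F(z,\lambda)$ then takes at most $2^k$ lookups. We spend $O(n^{k-1}\log n)$ time per link, which gives the following theorem.

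**Theorem 3.1.** *For fixed $k\ge2$, the cache placement problem on trees can be solved in $O(n^k\log n)$ time.*

### 3.2. Graphs of bounded treewidth

For fixed $w$, a tree-decomposition $(T,\{V_t\})$ of width at most $w$ with $O(n)$ bags can be found in linear time if one exists [3]. We merge equal adjacent bags, so that adjacent bags share at most $w$ nodes. There are $O(n^{(k-1)(w+1)+1})$ labelings of bags in total. We show that a factor of $n$ can be saved.

An *arc* is an ordered pair $(x,y)$ of adjacent nodes, and there are $O(n)$ arcs. Define
$$\delta(z,(x,y))=\mathrm{dist}(z,x)+c(xy)+\mathrm{dist}(y,\nu(y)).$$
Order the arcs by the number of $\nu(y)$, and then arbitrarily. The *best* arc for $z$ in a set $A$ minimizes $\delta(z,\cdot)$, with ties broken by this order. The *cell* of an arc of $A$ is the set of nodes for which it is best. If $(x,y)$ is best for $z$, then by the triangle inequality it is best along every shortest path from $z$ to $x$. Thus a nonempty cell is connected and contains $x$.

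For a surjection $\chi$, let $A_\chi$ be the set of arcs $(x,y)$ with $\chi(\nu(x))\ne\chi(\nu(y))$. It is nonempty because $G$ is connected and $k\ge2$.

**Lemma 3.2.** *If $(x,y)$ is the best arc for $z$ in $A_\chi$, then $\nu(y)$ is an entry of $\lambda^\chi(z)$ different from $\nu(z)$.*

*Proof.* Let $u$ be the slot nearest to $z$ whose item is not $\chi(\nu(z))$. It is an entry of $\lambda^\chi(z)$ different from $\nu(z)$. We compare pairs consisting of a distance and a slot lexicographically.

Since $\nu(u)=u$, a shortest path from $z$ to $u$ traverses an arc $(x',y')\in A_\chi$. The definition of $\nu(y')$ gives
$$(\delta(z,(x',y')),\nu(y'))\le(\mathrm{dist}(z,u),u).$$

On the other hand, $\delta(z,(x,y))\ge\mathrm{dist}(z,x)+\mathrm{dist}(x,\nu(y))$. Hence $(\delta(z,(x,y)),\nu(y))$ is at least $(\mathrm{dist}(z,\nu(y)),\nu(y))$. By the definition of $\nu(x)$, it is also at least $(\mathrm{dist}(z,\nu(x)),\nu(x))$. One of $\nu(x)$ and $\nu(y)$ holds an item other than $\chi(\nu(z))$, so the pair is at least $(\mathrm{dist}(z,u),u)$. As $(x,y)$ is best, equality holds, and $\nu(y)=u$. $\square$

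A *pattern* of a bag $V_t$ is a map $e$ from $V_t$ to the arcs such that each $e(z)$ is best for $z$ in $e(V_t)$. This notion does not depend on $\chi$.

**Lemma 3.3.** *All bags together have $O(n^{w+1})$ patterns, and these can be listed in $O(n^{w+1}\log n)$ time.*

*Proof.* Each bag has $O(n^w)$ maps that use at most $w$ different arcs, and we test them all.

Now fix a set $A$ of $w+1$ arcs. A bag has at most one pattern with image $A$, and it has one exactly when it meets all $w+1$ cells of $A$. Suppose that two bags meet all the cells. The cells are connected, so each meets $V_t\cap V_{t'}$ for every edge $tt'$ of $T$ between the two bags. This is impossible, because the cells are disjoint and $|V_t\cap V_{t'}|\le w$. Thus $A$ yields at most one pattern in total.

To find it, we test a centroid $t$ of $T$. Suppose that the cell of some $(x,y)\in A$ misses $V_t$. If $x\in V_t$, this cell is empty and we stop. Otherwise the cell can meet bags only in the component of $T-t$ in which $x$ occurs, so we restrict the search to that component and repeat. We precompute a centroid decomposition of $T$, and the component for each pair $(t,x)$. The search then takes $O(\log n)$ time per set $A$. $\square$

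Let $\mathcal L_t$ consist of the labelings of $V_t$ that are consistent on the links inside $V_t$ and have the following property for some pattern $e$: whenever $e(z)=(x,y)$, the slot $\nu(y)$ is an entry of $\lambda(z)$ different from $\nu(z)$. A pattern leaves only $k-2$ free entries per node, so
$$\sum_t|\mathcal L_t|=O\big(n^{w+1}\cdot n^{(k-2)(w+1)}\big)=O\big(n^{(k-1)(w+1)}\big).$$
The best arcs in $A_\chi$ form a pattern of every bag. By Lemma 3.2, $\mathcal L_t$ therefore contains the restriction of $\lambda^\chi$ for every $\chi$.

Root $T$, and charge the cost of each node to one bag containing it. For $\lambda\in\mathcal L_t$, define $F(t,\lambda)$ as the cost charged to $t$ plus
$$\sum_{t'\text{ child of }t}\min\{F(t',\lambda')\mid\lambda'\in\mathcal L_{t'}\text{ agrees with }\lambda\text{ on }V_t\cap V_{t'}\}.$$
The minimum at the root is the optimal value.

To evaluate the sum, group the children by the set $V_t\cap V_{t'}$. There are at most $2^{w+1}$ groups. Within a group, add up the children's minima in one search tree indexed by labelings of this set, and discard any labeling that is missing for some child. Each list entry takes part in a constant number of search-tree operations. We obtain the following theorem.

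**Theorem 3.4.** *For fixed $k\ge2$ and $w\ge1$, the cache placement problem on graphs of treewidth at most $w$ can be solved in $O(n^{(k-1)(w+1)}\log n)$ time.*

## 4. Reducing Layouts to Cache Placement

In this section, we define an intermediate problem with $\kappa$ items and reduce it to plain instances with $k=\kappa+1$ items.

### 4.1. Layouts

Let $H$ be a connected graph with unit lengths, and let $|H|$ be its number of nodes and links. Some nodes are *sites*, and each site $u$ has an integer coordinate $\xi(u)\in[0,|H|]$. A *segment* of *range* $r\ge1$ is a shortest path $S=(v_0,\dots,v_{2r})$ with two properties.

- (S1) Its *left end* $v_0$ and its *right end* $v_{2r}$ are sites. Every site on $S$ is of the form $v_{2a}$ and satisfies $\xi(v_{2a})=\xi(v_0)+a$. We call $a$ its *position* on $S$.
- (S2) Every site outside $S$ is at distance at least $4r$ from every node of $S$.

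A *layout* specifies the following for each item $i\in\{0,\dots,\kappa-1\}$.

- A nonempty family $\mathcal S_i$ of pairwise disjoint segments. Each $S\in\mathcal S_i$ has an arbitrary function $g_{i,S}:\{0,\dots,r\}\to\mathbb Z$, where $r$ is its range.
- A set of *$i$-cables*. An $i$-cable is a path of even length that joins ends of two different segments $S,S'\in\mathcal S_i$. Its inner nodes have degree two and lie on no member of $\mathcal S_i$. It has a concave function $\varphi:\{-r,\dots,r'\}\to\mathbb Z$, where $r,r'$ are the ranges of $S,S'$.

Segments and cables of different items may overlap freely.

A *configuration* chooses a site on $S$, at position $a_{i,S}$, for every $i$ and every $S\in\mathcal S_i$. All chosen sites must be different. Its cost is
$$\sum_i\sum_{S\in\mathcal S_i}g_{i,S}(a_{i,S})+\sum_i\ \sum_{i\text{-cables}}\varphi(y'-y).$$
Here $y=a_{i,S}$ if the cable meets the left end of $S$, and $y=r-a_{i,S}$ if it meets the right end. The number $y'$ is defined in the same way on $S'$.

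Write $a,a'$ for the two positions. A cable between two left ends provides any concave function of $a'-a$. A cable between a right end and a left end provides any concave function of $a+a'$. In the latter case, the identity
$$K(a-a')^2=-K(a+a')^2+2Ka^2+2Ka'^2$$
lets us create the cost $K(a-a')^2$ for a positive integer $K$, by adding the last two terms to the functions $g$. We call this an *equality cable of weight $K$*.

### 4.2. Realizing a layout by demands

**Lemma 4.1.** *Suppose that a layout has a configuration and that its functions are bounded in absolute value by an integer $M\ge1$. With $O(\kappa|H|)$ arithmetic operations, we can construct a cache placement instance with $\kappa+1$ items whose optimal value gives the minimum cost of a configuration. Its graph is $H$ with every link subdivided once. All lengths are one, every node has cache size one, and the demands are positive integers polynomially bounded in $\kappa$, $|H|$, and $M$.*

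*Proof.* We first construct an auxiliary problem on $H$ with opening costs $f$. A solution consists of disjoint nonempty sets of sites $P_0,\dots,P_{\kappa-1}$, and its objective is
$$\sum_i\Big(\sum_{u\in P_i}f(u)+\sum_v d(v,i)\,\mathrm{dist}(v,P_i)\Big).$$
Configurations are particular solutions. In a configuration, (S2) implies that every node of $S\in\mathcal S_i$ obtains item $i$ from the copy on $S$. The demands start at zero and are increased by multiples of $1/4$.

For an integer-valued function $\psi$ on an integer interval, write $\Delta\psi(s)=\psi(s-1)-2\psi(s)+\psi(s+1)$. Comparing second differences shows that
$$\psi(z)=\frac12\sum_s\Delta\psi(s)\,|z-s|+\alpha z+\beta\tag{4.1}$$
for some $\alpha,\beta\in\frac12\mathbb Z$, where $s$ runs over the interior points.

*Step 1: cables.* Consider an $i$-cable of length $2L$ from $S$ to $S'$. By (S2), $L\ge2\max\{r,r'\}$. For $-r<s<r'$, add demand $-\Delta\varphi(s)/2\ge0$ for item $i$ at the node $L+s$ links along the cable from $S$. In a configuration, this node obtains $i$ through one of the two ends, at distance
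$$\min\{2y+L+s,\ 2y'+L-s\}=L+y+y'-|y'-y-s|.$$
By (4.1), these demands pay $\varphi(y'-y)$ plus an affine function of $y$ and $y'$.

*Step 2: segments.* For the moment, set $f(u)=-2M\xi(u)^2$. For $S\in\mathcal S_i$, the function
$$\psi(a)=g_{i,S}(a)+2M(\xi(v_0)+a)^2$$
is convex, since $\Delta g_{i,S}\ge-4M$. Add demand $\Delta\psi(s)/4$ for $i$ at $v_{2s}$, for $0<s<r$. This node is at distance $2|a-s|$ from a copy at position $a$. By (4.1), these demands and the opening cost together pay $g_{i,S}(a)$ plus an affine function of $a$.

The objective of a configuration is now its cost plus $\sum\sigma_{i,S}a_{i,S}$ plus a constant, with known coefficients $\sigma_{i,S}\in\frac12\mathbb Z$. Add demand $|\sigma_{i,S}|/2$ for $i$ at the right end of $S$ if $\sigma_{i,S}>0$, and at the left end otherwise. This cancels the linear terms. The objective of every configuration is then its cost plus a known constant.

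*Step 3: excluding other solutions.* The present objective of any solution has absolute value at most
$$\Lambda=\Big\lceil|H|\sum_{v,i}d(v,i)+\sum_u|f(u)|\Big\rceil.$$
Put $Q=12(\Lambda+|H|)$. Add $Q$ to every opening cost, which makes it positive. For each $S\in\mathcal S_i$ of range $r$, add demand $\theta_S=\lceil Q/(4r)\rceil$ for $i$ at both ends. Note that $Q/4\le r\theta_S\le Q/3$.

Charge to $(i,S)$ the cost of these two new demands, and $Q$ for each copy of $i$ on $S$.

- With exactly one copy, the charge is $Q+2r\theta_S\le5Q/3$, regardless of its position.
- With no copy, it is at least $8r\theta_S\ge2Q$, by (S2).
- With two or more copies, it is at least $2Q$.

A copy of $i$ outside all members of $\mathcal S_i$ pays a further $Q$. Thus the terms added in this step have the same sum for all configurations, and a sum larger by at least $Q/3>2\Lambda$ for every other solution. Hence every optimal solution is a configuration.

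*Step 4: removing the opening costs.* Subdivide every link once, keep unit lengths, and give every node a cache of size one. Introduce one more item $*$. Its demand is $2f(u)$ at a site $u$ and $\Omega$ at every other node, where $\Omega$ is the least integer above $2(\sum_uf(u)+|H|\sum_{v,i}d(v,i))$.

Complete a solution of the auxiliary problem by storing $*$ at all unused nodes. Distances between old nodes have doubled, and each used site obtains $*$ at distance one. The resulting placement therefore costs exactly twice the auxiliary objective, which is less than $\Omega$. Conversely, a placement of cost below $\Omega$ stores $*$ at every node that is not a site. It takes the above form once its empty caches are filled with $*$. So the optimal value is twice the auxiliary optimum.

Finally, let $n$ be the number of nodes and $k=\kappa+1$. Replace every demand $d$ by the positive integer $4kn^2d+1$. The added ones contribute less than $kn^2$ to any placement. Dividing the new optimum by $kn^2$ and rounding down gives four times the old one.

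The segments and cables of one item share no links, so the construction takes $O(\kappa|H|)$ operations. All numbers are polynomially bounded. $\square$

In every application below, $\kappa\le|H|$ and $M=O(|H|^3)$, so the resulting instances are plain.

## 5. Hardness on Tree-like Networks

We may assume that $0<\varepsilon\le1$ throughout. The running times that we exclude are then at least linear, and they absorb the work of Lemma 4.1.

### 5.1. Hardness on paths

In the *selection problem*, $D$ options $0,\dots,D-1$ are partitioned into nonempty classes $O_0,\dots,O_{\rho-1}$, where $\rho\ge2$. Each option covers some of $m$ targets and misses the others. We ask whether one option can be selected from each class so that all targets are covered.

Finding a dominating set of size at most $\rho$ is the special case in which every class is a copy of the node set. Thus the selection problem is NP-hard and W[2]-hard in $\rho$ (see [4]).

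A CNF formula with $N$ variables also gives an instance. Split the variables evenly into $\rho$ groups, and let $O_j$ consist of the assignments to group $j$. An option covers the clauses in which it makes a literal true. Here $D\le\rho2^{\lceil N/\rho\rceil}$.

A *window* is a path $(v_0,\dots,v_{2R})$ with $R=3\rho(D-1)+\rho-1$. Its sites are at the positions $3\rho o+j$ for $0\le o<D$ and $0\le j<\rho$, and $\xi$ is the position in the window. The *block* of option $o$ is the subpath from position $3\rho o$ to position $3\rho o+\rho-1$. The *home* of an option $o\in O_j$ is the site at position $j$ within its block.

Different blocks are at distance at least $4\rho+2$. We will join ends of windows by paths of length $4R$ that have no inner sites. All windows and all blocks are then segments.

**Theorem 5.1.** *The cache placement problem on plain instances whose graph is a path is NP-hard, and W[2]-hard with parameter $k$. Under SETH, it cannot be solved in $O(n^{k-2-\varepsilon})$ time for any fixed $k\ge4$ and $\varepsilon>0$.*

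*Proof.* Take an instance of the selection problem. We may assume that every target is missed by some option, since other targets can be deleted. Create windows $W_1,\dots,W_m$, and join the right end of each to the left end of the next. We use $\kappa=\rho+1$ items.

- For $j<\rho$, the family $\mathcal S_j$ consists of all windows. Consecutive windows are joined by equality cables of weight one. On $W_1$, item $j$ pays one unless it is at the home of an option in $O_j$.
- Item $\rho$ is the *checker*. Its segments in $W_t$ are the blocks of the options that miss target $t$. Within each window, consecutive such blocks are joined by equality cables of weight one, which run along the window.

A configuration exists. Indeed, put each item $j<\rho$ at the home of an option in $O_j$ in every window. Each block then contains at most one of these items, so it has a free site for the checker.

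All costs are nonnegative. A choice of sites has cost zero exactly when two conditions hold. First, each item $j<\rho$ occupies the home of the same option $o_j\in O_j$ in all windows. Second, the checker has the same position $j_t$ in all its blocks in $W_t$.

In such a choice, the checker can collide in $W_t$ only with item $j_t$. It does so exactly when it uses the block of $o_{j_t}$, that is, when $o_{j_t}$ misses $t$. No other collisions occur. Hence a configuration of cost zero exists if and only if some selection covers all targets.

Lemma 4.1 gives a plain instance on a path with $k=\rho+2$ and $n=O(\rho Dm)$. This proves the first statement. For the second, start from a CNF formula and take $\rho=k-2$, so that $n=O(m2^{N/\rho})$. An $O(n^{\rho-\varepsilon})$-time algorithm would give an $(\varepsilon/\rho)$-fast algorithm for $\ell$-SAT for every $\ell$. $\square$

### 5.2. Hardness on trees

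On a tree, different clauses can use different items as their checkers. This saves one item.

**Theorem 5.2.** *Under the Max-3-SAT hypothesis, the cache placement problem on plain instances whose graph is a tree cannot be solved in $O(n^{k-1-\varepsilon})$ time for any fixed $k\ge5$ and $\varepsilon>0$.*

*Proof.* Put $\kappa=\rho=k-1\ge4$, and form the selection instance of a 3-CNF formula with $m$ clauses. Create windows $W_0,W_1,\dots,W_m$, and join the right end of $W_0$ to the left end of every other window. The window $W_0$ belongs to every family $\mathcal S_j$. On it, item $j$ pays $m+1$ unless it is at the home of an option in $O_j$.

For clause $t$, let $J_t$ be the set of at most three groups that contain its variables. For $j\in J_t$, add $W_t$ to $\mathcal S_j$, with an equality cable of weight $m+1$ from $W_0$.

Choose an item $i_t\notin J_t$ as the checker of $W_t$. Add to $\mathcal S_{i_t}$ the blocks of $W_t$ whose options miss $t$. There is at least one, since all options in $O_{i_t}$ miss $t$. Join consecutive such blocks by equality cables of weight $m+1$. On the first of them, the checker pays one if its position is not in $J_t$.

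A configuration of cost at most $m$ satisfies all equalities and selects an option $o_j\in O_j$ for each $j$. Given any such selection, the checker of $W_t$ can take a common position $j\in J_t$, at no cost, exactly when $o_j$ covers $t$. It can always take a position outside $J_t$, at cost one. The minimum cost is therefore the minimum number of unsatisfied clauses.

Lemma 4.1 gives a tree with $n=O(m2^{N/\rho})$ nodes. An $O(n^{\rho-\varepsilon})$-time algorithm would give an $(\varepsilon/\rho)$-fast algorithm for Max-3-SAT. $\square$

### 5.3. Hardness for bounded treewidth

With cycles, a separate checker is unnecessary. Two cables can cancel each other's quadratic cross terms and leave a function that need not be concave.

**Lemma 5.3.** *Fix $\kappa\ge1$ and $h,\ell\ge2$. Given an $\ell$-CNF formula with $N$ variables and $m$ clauses, we can construct a layout with $\kappa$ items whose minimum cost is the minimum number of unsatisfied clauses. Its size is $O(m2^{N/(h\kappa)})$, and its treewidth is at most $\max\{2,h-1,\min\{h,\ell\}\}$. The construction time is this size times a polynomial in the formula length.*

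*Proof.* By repeating literals, we may assume that each clause has exactly $\ell$ of them, numbered $0,\dots,\ell-1$. Split the variables evenly into groups $X_{p,i}$, for $1\le p\le h$ and $0\le i<\kappa$. Put
$$D=2^{\lceil N/(h\kappa)\rceil},\qquad R=\kappa D,\qquad r=(\ell+\kappa-2)R.$$

*Segments.* We create the following disjoint segments. Each belongs to every family $\mathcal S_i$, and $\xi$ is the position on the segment.

- For each $p$, a segment $A_p$ has range $R-1$ and a site at every position. If item $i$ has position $a$ on it, the binary digits of $a\bmod D$ give an assignment to $X_{p,i}$.
- For each clause $t$, a segment $B_t$ has range $r$ and sites at the multiples of $R$. For $s<\ell$, an item at position $sR$ *claims* literal $s$. The other $\kappa-1$ sites are *idle*.
- For each literal $s$ of clause $t$, a segment $C_{t,s}$ is a copy of $B_t$.

*Cables.* Suppose that the variable of literal $s$ of clause $t$ lies in $X_{p,i_0}$. Join the left end of $A_p$ to each end of $C_{t,s}$, and join the right end of $C_{t,s}$ to the left end of $B_t$. These three new paths have length $4r$ and are cables for every item. To make $H$ connected, also join the left ends of consecutive segments $A_p$ by paths of length $4r$, with no cost. No new path has an inner site, so all segments are shortest paths and satisfy (S1) and (S2).

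Fix this literal and an item $i$. Let $a,x,b$ be the positions of $i$ on $A_p,C_{t,s},B_t$. Since $0\le a<R$ and $R$ divides $x$, the sum $a+x$ determines both $a$ and $x$. We may therefore define
$$\gamma_i(a+x)=\begin{cases}0&\text{if }x\ne sR,\\0&\text{if }x=sR,\ i=i_0,\text{ and }a\text{ makes the literal true},\\1&\text{otherwise.}\end{cases}$$

The cable between the two left ends gets the cost $-(x-a)^2$. The cable from $A_p$ to the right end of $C_{t,s}$ gets $\gamma_i(a+x)-(a+x)^2$, which is concave because $\Delta\gamma_i\le2$. The third cable is an equality cable of weight one. We also add $2a^2$ and $2x^2$ to the functions of $A_p$ and $C_{t,s}$. The total for this literal and item is
$$\gamma_i(a+x)+(b-x)^2\ \ge\ \gamma_i(a+b)\ \ge\ 0,\tag{5.1}$$
and the first inequality is an equality when $x=b$.

*Cost.* In any configuration, the positions on $A_1,\dots,A_h$ define a truth assignment. On $B_t$, the $\kappa$ items occupy different sites, so some item claims a literal. If clause $t$ is unsatisfied, that literal and item contribute at least one by (5.1).

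Conversely, take any truth assignment. On $A_p$, put item $i$ at a position in $[iD,(i+1)D)$ that encodes its restriction to $X_{p,i}$. In each clause, choose a literal, true if possible. Let its item $i_0$ claim it, and put the other items on the idle sites. Use the same positions on every $C_{t,s}$ as on $B_t$. This configuration pays exactly one for each unsatisfied clause.

*Treewidth.* Let $\alpha_p$ and $\beta_t$ be the left ends of $A_p$ and $B_t$. Start with the bag $\{\alpha_1,\dots,\alpha_h\}$. For each clause $t$, attach a bag containing $\beta_t$ and the at most $\min\{h,\ell\}$ nodes $\alpha_p$ that the clause uses. For each of its literals, attach to this bag $\{\alpha_p,\beta_t,v'\}$, followed by $\{\alpha_p,v,v'\}$, where $v,v'$ are the left and right ends of $C_{t,s}$. The right ends of $A_p$ and $B_t$ are leaves and need only bags of size two.

The graph $H$ is a subdivision of the graph just decomposed, and subdividing a link needs only a new bag of size three. Finally, $H$ consists of $O(m)$ paths of length $O(D)$. $\square$

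**Theorem 5.4.** *Fix $k\ge2$, $w$, and $\varepsilon>0$, and consider plain instances of treewidth at most $w$.*

*(a) If $w\ge3$, the Max-3-SAT hypothesis excludes an $O(n^{(k-1)(w+1)-\varepsilon})$-time algorithm.*

*(b) If $w\ge2$, SETH excludes an $O(n^{(k-1)w-\varepsilon})$-time algorithm.*

*Proof.* Apply Lemmas 5.3 and 4.1 with $\kappa=k-1$. For (a), take $h=w+1$ and $\ell=3$. For (b), take $h=w$ and any $\ell\ge2$. In both cases the treewidth is at most $w$, and $n=O(m2^{N/(h\kappa)})$. An $O(n^{h\kappa-\varepsilon})$-time algorithm would find the minimum number of unsatisfied clauses in time $2^{(1-\varepsilon/(h\kappa))N}$ times a polynomial. The saving does not depend on $\ell$, which contradicts the respective hypothesis. $\square$

## 6. Conclusion

We showed that, under either hypothesis, the dependence on the number of items in the algorithms of [8] is necessary. Under the Max-3-SAT hypothesis, Theorems 3.4 and 5.4 identify the optimal exponent as $(k-1)(w+1)$ for all $k\ge2$ and $w\ge3$.

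For smaller widths our conditional bounds do not meet. The exponent lies between $k-2$ and $k$ on paths ($k\ge4$), between $k-1$ and $k$ on trees ($k\ge5$), and between $2(k-1)$ and $3(k-1)$ for treewidth two. The lower bounds concern exact solutions, and they use demands whose geographical distribution differs from item to item. It would be interesting to know whether they persist for demands of the form $d(v,i)=d(v)D(i)$, which are used in the experiments of [8].
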